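\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Which roughness penalties are asymptotically minimax]{Which roughness penalties give asymptotically minimax estimators of a signal in Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A signal on $[0,1]$ is observed in Gaussian white noise of level $\epsilon$. Ermakov showed that the penalized likelihood estimator with a quadratic penalty attains the exact minimax constant on a ball in $B^\alpha_{2\infty}$. He also raised the problem of finding the sets on which a given penalized estimator has this property. We study it for roughness penalties $\int\Phi(f^{(m)})$, where $\Phi$ is a fixed convex function of power growth. We prove that the estimator is asymptotically minimax on some bounded set with minimax risk of order $\epsilon^{4\alpha/(2\alpha+1)}$, $0<\alpha<m$, for some deterministic choice of the smoothing parameter, if and only if $\Phi$ is quadratic. For every other $\Phi$, tuned to such a rate, we construct an estimator whose risk is smaller at every signal, and smaller by a constant factor uniformly on the maxisets. This covers total variation denoising, locally adaptive regression splines, $L_p$-splines, and Huber and elastic net penalties.
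\end{abstract}

\maketitle

\section{\bf Introduction}

Many estimators of a signal in Gaussian noise have optimal rates of convergence, but few are known to attain the exact asymptotic minimax constant. Those that do, such as the estimators of Pinsker \cite{pin} and of Donoho and Johnstone \cite{dj}, were usually designed for a prescribed set of signals. Ermakov \cite{erm} found that a standard procedure has this property too. The penalized likelihood estimator with a quadratic penalty, that is, the smoothing spline, is asymptotically minimax on
$$
B(\alpha,P_0)=\Big\{x:\ \sup_k k^{2\alpha}\sum_{j\ge k}x_j^2\le P_0\Big\}.
$$
These sets are the maxisets of linear estimators \cite{kp}. Ermakov presented his theorem as one case of an inverse problem: given a Bayes or penalized estimator, find the largest sets on which it is asymptotically minimax.

We take up this problem for roughness penalties $\int\Phi(f^{(m)})$, with $\Phi$ convex and of power growth. If $\Phi$ is not quadratic, the estimator is nonlinear and has no closed form. The best known case is $\Phi(v)=|v|$, which gives total variation denoising, locally adaptive regression splines and, after discretization, trend filtering. These have optimal rates on sets where linear estimators do not \cite{mg,tib,glcs}. One might therefore expect each penalty to be exactly optimal on a suitable set of its own.

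We show that this is false. Among bounded sets with minimax risk of order $\epsilon^{4\alpha/(2\alpha+1)}$, $0<\alpha<m$, such a set exists only for the quadratic penalty. We assume no convexity or symmetry of the set, and the smoothing parameter may be any function of $\epsilon$. The reason is a nonasymptotic result: a nonquadratic estimator can be improved at all signals simultaneously, and on its maxisets the gain has the same order as the risk.

The closest general result that we know goes in the opposite direction. Chatterjee \cite{cha} proved that least squares on a convex set cannot be improved everywhere by more than a universal factor, and Chen, Guntuboyina and Zhang \cite{cgz} extended this to all convex penalties. Ordinary inadmissibility of nonsmooth rules in finite dimensions is classical, since admissible rules are generalized Bayes \cite{br}. This is the starting point of our proof. By itself it gives no bound on the gain, and it does not decide the case of smooth $\Phi$. Differences between total variation denoising and the corresponding posterior mean are studied in \cite{lm}. Gaps between convex penalties and Bayes procedures for a given prior, in regression with random design, are studied in \cite{cm,tyr}.

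The result is special to penalties on a derivative. In a sequence model, the posterior mean for a log-concave product prior is a penalized estimator with a convex coordinatewise penalty \cite{gr,gn}. Such an estimator cannot be improved at all signals. For a penalty on a derivative we can perturb the data on arbitrarily short intervals. If $\Phi$ is superlinear and the estimator is nearly Bayes, this forces the conjugate of $\Phi$ to behave like the cumulant function of an infinitely divisible law. Power growth then leaves only the Gaussian law. Linear growth is excluded by analytic continuation.

We observe
$$
dY(t)=f(t)\,dt+\epsilon\,dW(t),\qquad 0\le t\le 1,
$$
where $f\in L_2$ and $W$ is a Wiener process. The risk of an estimator is $R(\hat f,f)=E_f\|\hat f-f\|^2$, with $\|\cdot\|$ the $L_2$-norm. A maxiset of a family $\hat f_\epsilon$ for a rate $r_\epsilon$ consists of all $f$ for which $\sup_\epsilon R(\hat f_\epsilon,f)/r_\epsilon$ does not exceed a given constant.

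The letters $c,C$ denote positive constants that may change from line to line. The relation $a_\epsilon\asymp b_\epsilon$ means that $c<a_\epsilon/b_\epsilon<C$ for small $\epsilon$, and $[a]$ is the integer part of $a$.

\section{\bf Main Results}

For $\Theta\subset L_2$ let
$$
R_\epsilon(\Theta)=\inf_{\hat f}\sup_{f\in\Theta}R(\hat f,f),
$$
where the infimum is over all estimators. A family $\hat f_\epsilon$ is asymptotically minimax on $\Theta$ if $\sup_\Theta R(\hat f_\epsilon,f)=R_\epsilon(\Theta)(1+o(1))$ as $\epsilon\to0$.

Fix an integer $m\ge1$. We use the following assumptions.

\smallskip
\noindent{\bf A1}. The function $\Phi:\mathbb R\to[0,\infty)$ is convex, $\Phi(0)=0$, and for some $1\le p<\infty$
$$
c|v|^p-C\le\Phi(v)\le C(|v|^p+1).
$$

\noindent{\bf A2}. The function $\Phi$ is not of the form $av^2$.
\smallskip

Let $\mathcal W$ be the set of $g$ with $V(g)=\int|g^{(m)}|^p<\infty$. If $p=1$, we allow $g^{(m)}$ to be a finite signed measure on the open interval, and $V(g)$ is its total variation. In this case put $b_\pm=\lim_{v\to\pm\infty}\Phi(v)/v$. As usual \cite{gs}, the positive and negative singular parts of a measure $v$ enter $\int\Phi(v)$ with weights $b_+$ and $-b_-$.

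For $N>0$, the penalized likelihood estimator $\hat f_{\epsilon N}$ is the minimizer over $\mathcal W$ of
\begin{equation}\label{def}
\frac12\|g\|^2-\int_0^1 g\,dY+J(g),\qquad J(g)=\epsilon^2N\int_0^1\Phi\Big(\frac{g^{(m)}}{\epsilon N^{m+1/2}}\Big).
\end{equation}
The smoothing parameter $N$ plays the role of an inverse bandwidth. Put
$$
\lambda(\epsilon,N)=\epsilon^{2-p}N^{1-p(m+1/2)},\qquad K(f,\mu)=\inf_{g\in\mathcal W}\big\{\|f-g\|^2+\mu V(g)\big\}.
$$
If $\Phi(v)=|v|^p$, then $J=\lambda(\epsilon,N)V$, and $\lambda(\epsilon,N)$ takes every positive value as $N$ varies.

\begin{thm}\label{t1}
Assume A1, A2. For all $\epsilon>0$ and $N\ge1$ there is an estimator $\tilde f_{\epsilon N}$ with the following property. For every $A>0$ and every $f\in L_2$ such that
\begin{equation}\label{KA}
K(f,\lambda(\epsilon,N))\le A\epsilon^2N,
\end{equation}
we have
\begin{equation}\label{gain}
R(\tilde f_{\epsilon N},f)\le R(\hat f_{\epsilon N},f)-c_A\epsilon^2N\le(1-c_A')R(\hat f_{\epsilon N},f).
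\end{equation}
The constants $c_A,c_A'>0$ depend only on $A$, $m$ and $\Phi$.
\end{thm}

\begin{remark}
The estimator $\tilde f_{\epsilon N}$ does not depend on $A$, and every $f$ satisfies (\ref{KA}) for some $A$. Hence the risk is strictly smaller at every signal. The estimator is given by formula (\ref{est}). The constant $c_A$ comes from a compactness argument, and we do not evaluate it.
\end{remark}

\begin{remark}
For every prior concentrated on the set (\ref{KA}), the Bayes risk is at most $1-c_A'$ times the average risk of $\hat f_{\epsilon N}$. So the estimator is not even asymptotically Bayes for any sequence of such priors.
\end{remark}

The next theorem shows that condition (\ref{KA}) holds automatically if the rate of convergence is optimal. Put $r_\epsilon=\epsilon^{4\alpha/(2\alpha+1)}$ and
$$
\mathcal M(\alpha,A)=\Big\{f:\ K(f,\mu)\le A\mu^{\frac{2\alpha}{2\alpha+p(m-\alpha)}}\ \mbox{ for all } 0<\mu\le1\Big\}.
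$$
Up to polynomials of degree less than $m$, this is a ball in an interpolation space between $L_2$ and $\mathcal W$. For $p=2$ the space is $B^\alpha_{2\infty}$. Interpolation spaces also describe the maxisets of $\ell_1$-regularization \cite{mh}.

\begin{thm}\label{t2}
Assume A1, A2. Let $0<\alpha<m$ and let $\Theta$ be a nonempty bounded subset of $L_2$. There are numbers $N_\epsilon>0$ such that
\begin{equation}\label{rate}
\sup_{f\in\Theta}R(\hat f_{\epsilon N_\epsilon},f)=O(r_\epsilon),\qquad\epsilon\to0,
\end{equation}
if and only if $\Theta\subset\mathcal M(\alpha,A)$ for some $A$. If (\ref{rate}) holds and $R_\epsilon(\Theta)\asymp r_\epsilon$, then $N_\epsilon\asymp\epsilon^{-2/(2\alpha+1)}$ and
$$
\liminf_{\epsilon\to0}\ \sup_{f\in\Theta}R(\hat f_{\epsilon N_\epsilon},f)/R_\epsilon(\Theta)>1.
$$
\end{thm}

This leads to our answer to the inverse problem.

\begin{thm}\label{t3}
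Assume A1. The following statements are equivalent.

{\rm(i)} There are $\alpha\in(0,m)$, a bounded set $\Theta\subset L_2$ with $R_\epsilon(\Theta)\asymp\epsilon^{4\alpha/(2\alpha+1)}$, and numbers $N_\epsilon>0$ such that $\hat f_{\epsilon N_\epsilon}$ is asymptotically minimax on $\Theta$.

{\rm(ii)} $\Phi(v)=av^2$ for some $a>0$.
\end{thm}

The implication (ii)$\Rightarrow$(i) is essentially Ermakov's theorem. We do not treat general sets with $\alpha\ge m$, but we do treat the ball defined by the penalty itself.

\begin{thm}\label{t4}
Assume A1, A2. Let $P_0>0$ and $\Theta=\{f:\|f\|^2+V(f)\le P_0\}$. Then
$$
\liminf_{\epsilon\to0}\ \inf_{N>0}\ \sup_{f\in\Theta}R(\hat f_{\epsilon N},f)/R_\epsilon(\Theta)>1.
$$
\end{thm}

\begin{ex}
Let $m=1$, $\Phi(v)=|v|$ and $N=\epsilon^{-2/3}$. This is total variation denoising with the usual weight $\epsilon^{4/3}$. For every $P_0$, a fixed fraction of its risk can be removed, for all $\epsilon\le1$, at every signal of variation at most $P_0$. The risk decreases at all other signals as well.
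\end{ex}

\begin{ex}
Assumptions A1, A2 hold for $|v|^p$ with $p\ge1$, $p\ne2$, for the Huber function, and for the elastic net $|v|+v^2$. They also hold for the analytic strictly convex functions $\sqrt{1+v^2}-1$, $v^2+v^4$ and $v^2+\log\cosh v$. Thus the loss of efficiency is not caused by a lack of smoothness. Note that $\Phi$ in (\ref{def}) is fixed; we do not allow it to approach a quadratic function as $\epsilon\to0$.
\end{ex}

Finally, choosing $N$ from the data within a bounded factor does not help, even if the true loss is used for the choice.

\begin{thm}\label{t5}
Assume A1, A2 and let $A>1$. There are $c>0$ and $N_0$ such that, for all $\epsilon>0$ and $N\ge N_0$, some estimator $\bar f$ satisfies
$$
R(\bar f,f)\le(1-c)\,E_f\inf_{N/A\le N'\le AN}\|\hat f_{\epsilon N'}-f\|^2
$$
for all $f$ satisfying (\ref{KA}).
\end{thm}

\section{\bf Proof of Theorems}

\subsection{\bf Proof of Theorem \ref{t1}}
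Replace each function $g$ by $g(t/N)/(\epsilon\sqrt N)$. The interval becomes $[0,N]$, the noise level becomes one, and $J(g)=\int_0^N\Phi(g^{(m)})$. The quantities $\epsilon^{-2}\|g\|^2$ and $\epsilon^{-2}\lambda(\epsilon,N)V(g)$ become $\|g\|^2$ and $V(g)$. We use this scale in Subsections 3.1 and 3.2, and write $\hat f$ for the estimator. A subscript $I$ means restriction to an interval $I$.

\smallskip
{\sl Step 1. Risk bound.} Functions in $\mathcal W$ have bounded variation, so $\int g\,dW$ is defined by integration by parts for every continuous path $W$.

\begin{lemma}\label{l1}
Let $\eta>0$ and $N\ge1$. For every continuous path $W$ there is $Z<\infty$ such that
$$
\Big|\int g\,dW\Big|\le\eta\|g\|^2+\eta V(g)+Z,\qquad g\in\mathcal W.
$$
For the Wiener process we can take $EZ\le C_\eta N$.
\end{lemma}

{\sl Proof.} Divide $[0,N]$ into $[N]$ intervals $I$ with lengths in $[1,2]$. Let $W_\delta$ be the piecewise linear interpolant of $W$ on $I$ with step $\delta$. Then
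\begin{equation}\label{int}
\Big|\int_I g\,dW\Big|\le\|W_\delta'\|_I\|g\|_I+\sup_I|W-W_\delta|\int_I|g'|.
\end{equation}
Moreover,
$$
\int_I|g'|\le C\Big(\|g\|_I+\int_I|g^{(m)}|\Big)\le C\big(1+\|g\|_I^2+V_I(g)\big).
$$
Taking $\delta$ small gives the first assertion.

For the Wiener process let $\zeta$ be the H\"older seminorm of order $1/3$ on $I$; it has moments of all orders. We have $\sup_I|W-W_\delta|\le\zeta\delta^{1/3}$ and $\|W'_\delta\|_I\le2\zeta\delta^{-2/3}$. Take $\delta$ to be a small multiple of $\min(1,\eta^3\zeta^{-3})$. Then (\ref{int}) is at most $\eta\|g\|_I^2+\eta V_I(g)+C_\eta(1+\zeta^6)$. It remains to sum over $I$. \qed

\smallskip
By Lemma \ref{l1}, $\|g\|$ and $V(g)$ are bounded on sublevel sets of the criterion (\ref{def}). Such sets are relatively compact in $L_2$. On them $\int g\,dY$ is continuous by (\ref{int}), and $J$ is lower semicontinuous. So $\hat f$ exists for every continuous $Y$, and it is unique by strict convexity.

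For every $g\in\mathcal W$,
$$
\tfrac12\|\hat f-f\|^2+J(\hat f)\le\tfrac12\|g-f\|^2+J(g)+\int(\hat f-g)\,dW.
$$
By A1 and Lemma \ref{l1} with small $\eta$,
\begin{equation}\label{path}
\|\hat f-f\|^2+V(\hat f)\le C\big(\|f-g\|^2+V(g)+N+Z\big).
\end{equation}
This is the standard argument, compare \cite{mg}. In the original scale it gives, with $\lambda=\lambda(\epsilon,N)$,
\begin{equation}\label{ap}
R(\hat f_{\epsilon N},f)+\lambda E_fV(\hat f_{\epsilon N})\le C\big(K(f,\lambda)+\epsilon^2(N+1)\big).
\end{equation}
Inequality (\ref{ap}) also holds for $N<1$: use Lemma \ref{l1} with $N=1$ and note that $\lambda(\epsilon,1)\le\lambda(\epsilon,N)$.

\smallskip
{\sl Step 2. Response to a perturbation of the data.} Put
$$
\Psi(Y)=\max_g\Big\{\int g\,dY-\tfrac12\|g\|^2-J(g)\Big\}.
$$
This function is convex and lower semicontinuous on $C[0,N]$. For $h\in L_2$ we write $Y+h$ for the path $Y(t)+\int_0^th$. The optimality condition for $\hat f$ is
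\begin{equation}\label{opt}
\int g\,(dY-\hat f\,dt)\le J(\hat f+g)-J(\hat f),\qquad g\in\mathcal W.
\end{equation}
Writing the competitors in $\Psi(Y+h)$ as $\hat f+g$ and using (\ref{opt}), we get
\begin{equation}\label{sm}
0\le\Psi(Y+h)-\Psi(Y)-\langle\hat f,h\rangle\le\tfrac12\|h\|^2.
\end{equation}
Hence $\hat f$ is the gradient of $\Psi$ along $L_2$, and $\|\hat f(Y+h)-\hat f(Y)\|\le\|h\|$.

Let $v=\hat f^{(m)}$ and $\Lambda(a)=\sup_x(ax-\Phi(x))$. Define the continuous function
$$
u(t)=\int_t^N\frac{(s-t)^{m-1}}{(m-1)!}\big(dY(s)-\hat f(s)\,ds\big).
$$
The left side of (\ref{opt}) vanishes for polynomials of degree less than $m$. By Taylor's formula it therefore equals $\int ug^{(m)}$. Since $g^{(m)}$ is arbitrary, $v$ maximizes $\int uv_1-\int\Phi(v_1)$ over $v_1$.

For every continuous $u_1$, the supremum of $\int u_1v_1-\int\Phi(v_1)$ is $\int\Lambda(u_1)$. Indeed, one can maximize pointwise. If $p=1$, both quantities are infinite unless $b_-\le u_1\le b_+$, and then singular parts of $v_1$ do not increase the supremum. Thus
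\begin{equation}\label{fen}
\int uv-J(\hat f)=\int\Lambda(u).
\end{equation}
In particular, $b_-\le u\le b_+$ if $p=1$, and $u(t)\in\partial\Phi(v(t))$ almost everywhere if $p>1$.

For $w\in C_c^\infty(0,N)$ put $w^*=(-1)^mw^{(m)}$ and
$$
\psi(w)=\Psi(Y+w^*)-\Psi(Y)-\langle\hat f,w^*\rangle.
$$
We write $H^m$ and $H_0^m$ for the usual $L_2$-Sobolev spaces.

\begin{lemma}\label{l2}
We have
\begin{align}
\psi(w)&=\max_{g\in\mathcal W}\Big\{\int(u+w)g^{(m)}-\tfrac12\|g\|^2-J(\hat f+g)+J(\hat f)\Big\}\label{pr}\\
&=\min_{z\in H_0^m}\Big\{\tfrac12\|z^{(m)}\|^2+\int\big(\Lambda(u+w-z)-\Lambda(u)\big)-\int(w-z)v\Big\}.\label{du}
\end{align}
\end{lemma}

{\sl Proof.} Formula (\ref{pr}) is the definition of $\Psi(Y+w^*)$ with competitors $\hat f+g$. Let $u_1=u+w-z$. For all $g$ and $z$,
$$
\int zg^{(m)}-\tfrac12\|g\|^2\le\tfrac12\|z^{(m)}\|^2,\qquad
\int u_1(v+g^{(m)})-J(\hat f+g)\le\int\Lambda(u_1).
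$$
Adding these inequalities and using (\ref{fen}), we see that the expression in (\ref{pr}) never exceeds the one in (\ref{du}).

Now take $g=\hat f(Y+w^*)-\hat f(Y)$. It is orthogonal to polynomials of degree less than $m$, so $g=(-1)^mz^{(m)}$ for some $z\in H_0^m$. For this $z$, the function $u_1$ is the function $u$ constructed from the data $Y+w^*$. Hence both inequalities become equalities. \qed

\smallskip
{\sl Step 3. Improvement of a scalar rule.} We call $\chi:\mathbb R\to\mathbb R$ a cumulant function if $e^{\chi(s)}=\int e^{sa}\mu(da)$ for a probability measure $\mu$. We use the Bernstein--Widder theorem \cite[Ch.~VI]{wid}.

\begin{proposition}\label{bw}
A continuous function $\chi$ on $\mathbb R$ with $\chi(0)=0$ is a cumulant function if and only if all finite matrices $(e^{\chi(s_j+s_l)})_{j,l}$ are positive semidefinite.
\end{proposition}

\begin{lemma}\label{l3}
For continuous $\chi$ with $\chi(0)=0$ and $L=1,2,\dots$ one can define numbers $\gamma_L(\chi)\ge0$ and functions $\rho_L(\chi,s)$, measurable in $(\chi,s)$, with the following properties.

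{\rm(a)} Each $\gamma_L$ is continuous under locally uniform convergence. If $\gamma_L(\chi)=0$ for all $L$, then $\chi$ is a cumulant function.

{\rm(b)} If $\chi$ has a Lipschitz derivative and $y\sim \mathcal N(\theta,1)$, then, for every $\theta\in\mathbb R$,
$$
E\big(\chi'(y)+\rho_L(\chi,y)-\theta\big)^2\le E\big(\chi'(y)-\theta\big)^2-\gamma_L(\chi)e^{-\theta^2/2}.
$$
\end{lemma}

{\sl Proof.} Let $s_j$ run through the multiples of $2^{-L}$ in $[-L,L]$. Decompose the matrix $H=(e^{\chi(s_j+s_l)})$ into its positive and negative spectral parts, $H=H^+-H^-$. With $\delta_s$ the unit mass at $s$, put
$$
\kappa=\frac{\operatorname{tr}\big((H^-)^2\big)}{e^{\chi(-2L)}+e^{\chi(2L)}},\qquad
\sigma=\sum_{j,l}H^-_{jl}\,\delta_{s_j+s_l}+\kappa(\delta_{-2L}+\delta_{2L}).
$$
Then $\int e^\chi d\sigma=0$. Since $H^-$ is positive semidefinite, $\int e^{\theta s}\sigma(ds)\ge\kappa e^{2L|\theta|}$. The function
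$$
q(s)=-e^{s^2/2-\chi(s)}\int_{(-\infty,s]}e^\chi d\sigma
$$
is bounded and vanishes outside $[-2L,2L]$. Define
$$
\rho_L=\frac{\kappa q}{1+\int q^2},\qquad\gamma_L=\frac{\kappa^2}{\sqrt{2\pi}\,(1+\int q^2)}.
$$
Continuity of $\gamma_L$ is clear, and $\gamma_L=0$ means that $H^-=0$. The dyadic points are dense, so (a) follows from Proposition \ref{bw}.

Let $\varphi$ be the standard normal density. Integration by parts gives
\begin{align*}
E(\chi'(y)-\theta)q(y)&=\varphi(\theta)\int\big(e^{\theta s-\chi(s)}\big)'\Big(\int_{(-\infty,s]}e^\chi d\sigma\Big)ds\\
&=-\varphi(\theta)\int e^{\theta s}\sigma(ds)\le-\kappa\varphi(\theta)e^{2L|\theta|}.
\end{align*}
Also $Eq(y)^2\le\varphi(\theta)e^{2L|\theta|}\int q^2$. Expanding the square proves (b). \qed

\smallskip
{\sl Step 4. The estimator.} Fix functions $w_k\in C_c^\infty(0,1)$, $k\ge1$, that are dense in the sphere $\{\|w^{(m)}\|=1\}$ of $H_0^m(0,1)$. For $0\le i<[N]$ put
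$$
\phi_{ik}=w_k^*(\cdot-i),\qquad y_{ik}=\int\phi_{ik}\,dY,\qquad\theta_{ik}=\langle f,\phi_{ik}\rangle,
$$
$$
\chi_{ik}(s)=\Psi(Y-y_{ik}\phi_{ik}+s\phi_{ik})-\Psi(Y-y_{ik}\phi_{ik}).
$$
Define
\begin{equation}\label{est}
\tilde f=\sum_{k,L\ge1}2^{-k-L}\tilde f_{kL},\qquad
\tilde f_{kL}=\hat f+\sum_i\rho_L(\chi_{ik},y_{ik})\phi_{ik}.
\end{equation}

For fixed $k$ the functions $\phi_{ik}$ are orthonormal, and $\langle\hat f,\phi_{ik}\rangle=\chi_{ik}'(y_{ik})$. The variable $y_{ik}\sim\mathcal N(\theta_{ik},1)$ is independent of the path $Y-y_{ik}\phi_{ik}$, and hence of $\chi_{ik}$. Applying Lemma \ref{l3}(b) conditionally to each coordinate gives
$$
R(\tilde f_{kL},f)\le R(\hat f,f)-\sum_ie^{-\theta_{ik}^2/2}E\gamma_L(\chi_{ik}).
$$
In particular, the series (\ref{est}) converges absolutely almost surely. By Jensen's inequality,
\begin{equation}\label{G}
R(\tilde f,f)\le R(\hat f,f)-\sum_iEG_i,\qquad
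G_i=\sum_{k,L}2^{-k-L}e^{-\theta_{ik}^2/2}\gamma_L(\chi_{ik}).
\end{equation}

By inner regularity there is a compact set $\mathcal C\subset C[0,1]$ of Wiener measure at least $3/4$ that contains no absolutely continuous function. Let $Q_i=(i,i+1)$. The main part of the proof is the following deterministic statement.

\begin{lemma}\label{l4}
Assume A1, A2. For every $M>0$ there is $c(M)>0$, independent of $N$, $f$, $W$ and $i$, such that $G_i\ge c(M)$ whenever
\begin{equation}\label{good}
\|\hat f-f\|_{Q_i}^2+V_{Q_i}(\hat f)\le M,\qquad W(i+\cdot)-W(i)\in\mathcal C.
\end{equation}
\end{lemma}

Assume (\ref{KA}). By (\ref{path}) and Markov's inequality, we can choose $M=C(A+1)$ so that the expected number of indices violating the first condition in (\ref{good}) is at most $[N]/4$. The same bound holds for the second condition. Hence $\sum_iEG_i\ge c(M)[N]/2$. This and (\ref{G}) give the first inequality in (\ref{gain}). The second follows from (\ref{ap}). \qed

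\subsection{\bf Proof of Lemma \ref{l4}}
Suppose that there is a sequence $(N_n,f_n,W_n,i_n)$ satisfying (\ref{good}) with $G_{i_n}\to0$. Translate $Q_{i_n}$ to $Q=(0,1)$, and write $\hat f_n,u_n,v_n,\psi_n$ for the objects defined above. We pass to subsequences without changing notation.

\smallskip
{\sl Step 1. The limit.} The functionals $\psi_n$ are convex, and $0\le\psi_n(w)\le\|w^{(m)}\|^2/2$ by (\ref{sm}). So they are uniformly Lipschitz on sets bounded in $H_0^m(Q)$. We may assume that $\psi_n(w)\to\psi(w)$ for all $w\in C_c^\infty(Q)$. From now on $\psi$ denotes this limit.

For fixed $k$, the numbers $\langle\hat f_n,w_k^*\rangle=\int w_kv_n$, $\theta_{i_nk}$ and $y_{i_nk}$ are bounded by (\ref{good}). We may assume that they converge. Since
$$
\chi_{i_nk}(s)=\psi_n((s-y_{i_nk})w_k)-\psi_n(-y_{i_nk}w_k)+s\langle\hat f_n,w_k^*\rangle,
$$
these functions converge locally uniformly. Their limit is a cumulant function, by $G_{i_n}\to0$ and Lemma \ref{l3}(a). This property survives adding a linear function, and shifting the argument followed by subtracting the value at zero. Thus $s\mapsto\psi(sw_k)$ is a cumulant function. By density and Proposition \ref{bw},
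\begin{equation}\label{cgf}
s\mapsto\psi(sw)\ \mbox{ is a cumulant function for every } w\in C_c^\infty(Q).
\end{equation}

On $Q$ we have $(-1)^mu_n^{(m)}=W_n'+f_n-\hat f_n$ in the sense of distributions. By (\ref{good}), $u_n$ is the sum of a polynomial of degree less than $m$ and an element of a fixed compact subset of $C[0,1]$. The integrals $\int_Q|u_n|$ are bounded. Indeed, $u_n$ is bounded if $p=1$, and $|u_n|\le C(1+|v_n|^{p-1})$ if $p>1$. So the polynomials are bounded, and we may assume that $u_n\to u$ uniformly on $Q$.

The limit $u$ is not constant. Otherwise a limit point of $W_n-W_n(0)$, which belongs to $\mathcal C$, would have a derivative in $L_2$.

We now show that (\ref{cgf}) is impossible.

\smallskip
{\sl Step 2. The case $p>1$.} Let $p'=p/(p-1)$. By A1,
$$
c|a|^{p'}-C\le\Lambda(a)\le C(|a|^{p'}+1).
$$
We may assume that $v_n\to v$ weakly in $L_p(Q)$. Put
$$
D_n(t,a)=\Lambda(u_n(t)+a)-\Lambda(u_n(t))-av_n(t),
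$$
and define $D$ in the same way from $u$ and $v$. Since $v_n\in\partial\Lambda(u_n)$, we have $D_n(t,\cdot)\ge0$ for almost all $t$ in the whole interval of observation. Hence $D(t,\cdot)\ge0$ almost everywhere on $Q$. By Young's inequality,
\begin{equation}\label{coer}
D_n(t,a)\ge c|a|^{p'}-C(1+|v_n(t)|^p),\qquad t\in Q,
\end{equation}
and likewise for $D$.

For every $w\in C_c^\infty(Q)$ there is $z\in H^m(Q)$ such that
\begin{equation}\label{sand}
\tfrac12\|z^{(m)}\|_Q^2+\int_QD(t,w-z)\,dt\le\psi(w)\le\int_QD(t,w)\,dt.
\end{equation}
For the upper bound take $z=0$ in (\ref{du}) and let $n\to\infty$. For the lower bound take the minimizers $z_n$ in (\ref{du}) and drop the nonnegative contributions from outside $Q$. By (\ref{coer}), the $z_n$ are bounded in $H^m(Q)$. A subsequence converges weakly in $H^m(Q)$ and uniformly, and we pass to the limit.

Let $\mathcal Z$ be the set of polynomials $\pi$ of degree less than $m$ with $\int_QD(t,-\pi(t))\,dt=0$. It contains zero and is bounded by (\ref{coer}). Choose a Lebesgue point $t_0\in Q$ of $v$ at which $D_0=D(t_0,\cdot)$ is nonnegative. If $\mathcal Z$ contains some $\pi_0\ne0$, we also require
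\begin{equation}\label{flat}
\pi_0(t_0)\ne0,\qquad D_0(-\pi_0(t_0))=0.
\end{equation}
Almost every point meets these requirements. The function $D_0$ is convex, vanishes at zero, and grows like $|a|^{p'}$.

Take a nonzero $\beta\in C_c^\infty(0,1)$ with $0\le\beta\le1$, and put $\beta_\ell(t)=\beta((t-t_0)/\ell)$. By the upper bound in (\ref{sand}), the convex functions $\psi(s\beta_\ell)/\ell$ are locally bounded as $\ell\to0$. Along a sequence $\ell\to0$ they converge to a convex function $\omega(s)$. We claim that
\begin{equation}\label{om}
\inf_{\pi\in\mathcal Z}\int_0^1D_0\big(s\beta(\tau)-\pi(t_0)\big)\,d\tau\le\omega(s)\le\int_0^1D_0(s\beta(\tau))\,d\tau.
\end{equation}
The upper bound holds because $u$ is continuous and $t_0$ is a Lebesgue point of $v$.

For the lower bound fix $s$, and let $z_\ell$ correspond to $w=s\beta_\ell$ in (\ref{sand}). Both terms on the left of (\ref{sand}) are $O(\ell)$. By (\ref{coer}), a subsequence of $z_\ell$ converges uniformly to a polynomial $\pi$ of degree less than $m$. Dominated convergence gives $\pi\in\mathcal Z$. Now keep only the integral over $(t_0,t_0+\ell)$ on the left of (\ref{sand}), divide by $\ell$, and pass to the limit. This proves (\ref{om}).

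Next we show that $\omega$ is quadratic. For $h>0$ write $\Delta_hF(s)=F(s+h)-2F(s)+F(s-h)$. The functions $F_\ell(s)=(e^{\psi(s\beta_\ell)}-1)/\ell$ converge to $\omega$. By (\ref{cgf}), there are probability measures $\mu_\ell$ with
$$
\Delta_hF_\ell(s)=\ell^{-1}\int e^{sa}(2\cosh ha-2)\,\mu_\ell(da).
$$
Apply the Cauchy--Schwarz inequality and let $\ell\to0$. This gives
$$
\big(\Delta_h\omega(s)\big)^2\le\Delta_h\omega(s-t)\,\Delta_h\omega(s+t),\qquad s,t\in\mathbb R.
$$
So the continuous function $\Delta_h\omega$ either vanishes identically, or is positive and has a convex logarithm. In the second case the logarithm is at most $C\log(2+|s|)$ by (\ref{om}), and is therefore constant. Thus $\Delta_h\omega$ is constant for every $h$, and so is the distribution $\omega''$. Since $\omega\ge0=\omega(0)$, we get $\omega(s)=\omega(1)s^2$.

Suppose that $\mathcal Z\ne\{0\}$. By (\ref{flat}) and convexity, $D_0$ vanishes between $0$ and $-\pi_0(t_0)$. The upper bound in (\ref{om}) gives $\omega(-\pi_0(t_0))=0$, so $\omega\equiv0$. But $\mathcal Z$ is bounded, so the lower bound in (\ref{om}) tends to infinity with $s$. This is a contradiction.

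Hence $\mathcal Z=\{0\}$, and the two bounds in (\ref{om}) coincide. For every $\beta$ we obtain
$$
\int_0^1D_0(s\beta(\tau))\,d\tau=s^2\int_0^1D_0(\beta(\tau))\,d\tau.
$$
Letting $\beta$ increase to $1$ gives $D_0(s)=D_0(1)s^2$. So $\Lambda$ is a polynomial of degree two, and so is its conjugate $\Phi$. Since $\Phi\ge0=\Phi(0)$, this contradicts A2.

\smallskip
{\sl Step 3. The case $p=1$.} Put $b_0=(b_++b_-)/2$ and $b=(b_+-b_-)/2>0$. The function $\Lambda$ is nonnegative, and it is finite and continuous on $\{|a-b_0|<b\}$. We may assume that the measures $|v_n|$ on $Q$ converge weakly to a finite measure $\nu$ on $[0,1]$.

The function $u$ is continuous and not constant, and $|u-b_0|\le b$. So it takes a value $u_0$ with $|u_0-b_0|<b$. Let $\eta=(b-|u_0-b_0|)/8$. There is an open interval $I\subset Q$ on which $|u_n-u_0|\le\eta$ for large $n$.

Choose points $t_0<\dots<t_m$ in $I$ that are not atoms of $\nu$. Let $c_j$ be the coefficients of the $m$th divided difference at these points, normalized by $\sum|c_j|=1$. Thus $\sum c_j\pi(t_j)=0$ for polynomials $\pi$ of degree less than $m$. Put $e_j=\operatorname{sign}c_j$.

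Take $\beta\in C_c^\infty(-2,2)$ with $0\le\beta\le1$ and $\beta=1$ on $[-1,1]$. Put
$$
\beta_{j\ell}(t)=\beta((t-t_j)/\ell),\qquad\beta_\ell=\sum_je_j\beta_{j\ell}.
$$
Fix $\ell_0$ such that the intervals $[t_j-2\ell_0,t_j+2\ell_0]$ are disjoint and lie in $I$, and let $\ell\le\ell_0/2$. We need three estimates.

First, let $0\le s\le\eta$. Formula (\ref{du}) with $z=0$ gives
\begin{equation}\label{e1}
0\le\psi(s\beta_\ell)\le C\ell+\eta\,\nu(\operatorname{supp}\beta_\ell)\to0,\qquad\ell\to0.
\end{equation}

Second, let $s=3b/2$, and take in (\ref{du})
$$
z=\sum_j\big(u_0-b_0+\tfrac34be_j\big)\beta_{j\ell_0}.
$$
On the support of $\beta_\ell$, the function $u_0+s\beta_\ell-z$ lies within $3b/4$ of $b_0$. Elsewhere in $I$ it is a convex combination of $u_0$ and one of the points $b_0\pm3b/4$. Hence $|u_n+s\beta_\ell-z-b_0|\le b-\eta$ on $I$. Outside $I$ the integrands in (\ref{du}) vanish. Therefore
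\begin{equation}\label{e2}
\psi(\tfrac32b\beta_\ell)\le C\quad\mbox{uniformly in }\ell.
\end{equation}

Third, let $s=5b/4$. By the choice of $c_j$, there is a function $g$ supported in $I$ with
$$
g^{(m)}=(2\ell)^{-1}\sum_jc_j1_{[t_j-\ell,\,t_j+\ell]}.
$$
It satisfies $\int g^{(m)}=0$, $\int|g^{(m)}|=1$ and $\|g\|\le1$. Since $\Phi(x+a)-\Phi(x)\le b_0a+b|a|$, we have $J(\hat f_n+\tau g)-J(\hat f_n)\le\tau b$ for $\tau>0$. Also $\int(u_n+s\beta_\ell)g^{(m)}\ge s-\eta$. Using $\tau g$ with $\tau=b/8$ in (\ref{pr}), we get
\begin{equation}\label{e3}
\psi(\tfrac54b\beta_\ell)\ge\tau(s-\eta-b)-\tau^2/2\ge b^2/128.
\end{equation}

By (\ref{cgf}), the functions $e^{\psi(s\beta_\ell)}$ are Laplace transforms of probability measures, and they extend to entire functions of $s$. By (\ref{e2}) and convexity, they are uniformly bounded in the strip $0<\operatorname{Re}s<3b/2$. By (\ref{e1}), they tend to $1$ on $(0,\eta)$. Vitali's theorem shows that they tend to $1$ throughout the strip. This contradicts (\ref{e3}), and Lemma \ref{l4} is proved. \qed

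\subsection{\bf Proof of Theorem \ref{t2}}
We return to the original scale. Put
$$
N^*_\epsilon=\epsilon^{-2/(2\alpha+1)},\qquad\lambda^*_\epsilon=\lambda(\epsilon,N^*_\epsilon),\qquad d_\epsilon=r_\epsilon/\lambda^*_\epsilon=(N^*_\epsilon)^{p(m-\alpha)}.
$$
Then $r_\epsilon=\epsilon^2N^*_\epsilon$, and $f\in\mathcal M(\alpha,A)$ means that $K(f,\lambda^*_\epsilon)\le Ar_\epsilon$ for all $\epsilon\le1$. If $\Theta\subset\mathcal M(\alpha,A)$, then (\ref{ap}) gives (\ref{rate}) with $N_\epsilon=N^*_\epsilon$.

Conversely, suppose that the supremum in (\ref{rate}) is at most $C_1r_\epsilon$ for $\epsilon\le\epsilon_0\le1$. Increase $C_1$ so that $\sup_\Theta\|f\|^2\le C_1r_{\epsilon_0}$. For $\epsilon\le\epsilon_0$ put
$$
\lambda_\epsilon=\lambda(\epsilon,N_\epsilon),\qquad V_\epsilon=\sup_{f\in\Theta}E_fV(\hat f_{\epsilon N_\epsilon}),
$$
and put $V_\epsilon=0$ for $\epsilon>\epsilon_0$. Let $K(\mu)=\sup_\Theta K(f,\mu)$. Taking $g=\hat f_{\epsilon N_\epsilon}$ or $g=0$ in the definition of $K$ gives
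\begin{equation}\label{k1}
K(\mu)\le C_1r_\epsilon+\mu V_\epsilon\qquad\mbox{for all }\epsilon,\mu>0.
\end{equation}

Let $\epsilon\le\epsilon_0$. If $N_\epsilon\ge1$ and $K(\lambda_\epsilon)\le\epsilon^2N_\epsilon$, then Theorem \ref{t1} with $A=1$ shows that the risk of $\hat f_{\epsilon N_\epsilon}$ on $\Theta$ is at least $c\epsilon^2N_\epsilon$. So in all cases
\begin{equation}\label{k2}
\epsilon^2(N_\epsilon+1)\le K(\lambda_\epsilon)+Cr_\epsilon.
\end{equation}
Combine (\ref{ap}), (\ref{k2}), and (\ref{k1}) at noise level $T\epsilon$. For every $T\ge1$ we obtain
\begin{equation}\label{k3}
\lambda_\epsilon V_\epsilon+\epsilon^2N_\epsilon\le C_0\max\big(r_{T\epsilon},\,\lambda_\epsilon V_{T\epsilon}\big),
\end{equation}
where $C_0$ does not depend on $T$.

Since $\alpha<m$, we can fix $T>1$ with $C_0d_{T\epsilon}\le d_\epsilon$. Suppose that the maximum in (\ref{k3}) is the first term. Then $N_\epsilon\le CN^*_\epsilon$, hence $\lambda_\epsilon\ge c\lambda^*_\epsilon$, and hence $V_\epsilon\le C_2d_\epsilon$. If the maximum is the second term, then
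\begin{equation}\label{k4}
V_\epsilon+(\epsilon N_\epsilon^{m+1/2})^p\le C_0V_{T\epsilon}.
\end{equation}
In both cases
$$
V_\epsilon/d_\epsilon\le\max(C_2,\,V_{T\epsilon}/d_{T\epsilon}).
$$
Iterating until the noise level exceeds $\epsilon_0$ gives $V_\epsilon\le C_2d_\epsilon$ for all $\epsilon$. By (\ref{k1}), $\Theta\subset\mathcal M(\alpha,C_1+C_2)$. By (\ref{k4}), the bound $N_\epsilon\le CN^*_\epsilon$ holds in the second case too.

Now assume that $R_\epsilon(\Theta)\asymp r_\epsilon$, and suppose that $N_\epsilon/N^*_\epsilon\to0$ along a sequence $\epsilon\to0$. Along this sequence $\lambda_\epsilon/\lambda^*_\epsilon\to\infty$. So (\ref{k3}) gives, for every $T\ge1$,
$$
\limsup V_\epsilon/d_\epsilon\le C_0C_2T^{-2p(m-\alpha)/(2\alpha+1)}.
$$
Thus $V_\epsilon=o(d_\epsilon)$.

Fix $S>1$, and at noise level $S\epsilon$ use the estimator (\ref{def}) with $N=N^*_\epsilon/S^2$. Its parameter $\lambda$ is a fixed multiple of $\lambda^*_\epsilon$. By (\ref{ap}) and (\ref{k1}),
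$$
\limsup R_{S\epsilon}(\Theta)/r_\epsilon\le C
$$
along the sequence, with $C$ independent of $S$. For large $S$ this contradicts $R_{S\epsilon}(\Theta)\ge cS^{4\alpha/(2\alpha+1)}r_\epsilon$.

Hence $N_\epsilon\asymp N^*_\epsilon$. Condition (\ref{KA}) then holds on $\Theta$, for small $\epsilon$, with a fixed $A$. Theorem \ref{t1} gives
$$
R_\epsilon(\Theta)\le(1-c_A')\sup_{f\in\Theta}R(\hat f_{\epsilon N_\epsilon},f),
$$
which completes the proof. \qed

\subsection{\bf Proof of Theorem \ref{t3}}
Statement (i) implies (\ref{rate}). By Theorem \ref{t2} it is therefore incompatible with A2, so (i) implies (ii).

For the converse we use Theorem 2.2 of \cite{erm}. In the model $y_j=x_j+\epsilon\xi_j$ with independent standard normal $\xi_j$, it states that the linear estimator with weights
$$
\kappa_j=\Big(1+\frac{\epsilon^2j^{2\alpha+1}}{2\alpha P_0}\Big)^{-1}
$$
is asymptotically minimax on $B(\alpha,P_0)$. Its maximal risk is $(1+o(1))\epsilon^2\sum_j\kappa_j\asymp r_\epsilon$.

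Let $\Phi(v)=av^2$. Take coordinates in the $L_2$-orthonormal eigenbasis of the form $\int(g^{(m)})^2$ on $H^m(0,1)$. Periodic functions form a subspace of codimension $m$. So, by the min-max principle, the eigenvalues satisfy $\nu_j=(\pi j)^{2m}(1+o(1))$. The estimator (\ref{def}) is linear, with weights $\kappa_j'=(1+2aN^{-2m}\nu_j)^{-1}$.

Put $\alpha=m-1/2$ and define $N_\epsilon$ by $2a(\pi/N_\epsilon)^{2m}=\epsilon^2/(2\alpha P_0)$. Then $\kappa'_j/\kappa_j$ and $(1-\kappa_j')/(1-\kappa_j)$ tend to one as $j\to\infty$, uniformly in $\epsilon$. Any fixed number of coordinates contributes $O(\epsilon^2)=o(r_\epsilon)$ to the risk on $B(\alpha,P_0)$. Hence (i) holds with $\Theta=B(\alpha,P_0)$. \qed

\subsection{\bf Proof of Theorem \ref{t4}}
We use the notation of the proof of Theorem \ref{t2} with $\alpha=m$. Then $\lambda^*_\epsilon=r_\epsilon=(N^*_\epsilon)^{-2m}$ and $K(\mu)\le P_0\mu$. By (\ref{ap}), $R_\epsilon(\Theta)\le Cr_\epsilon$.

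Suppose that the ratio in the theorem tends to one along a sequence $(\epsilon,N_\epsilon)$ with $\epsilon\to0$. The maximal risk of $\hat f_{\epsilon N_\epsilon}$ is then at most $C_1r_\epsilon$, so (\ref{k2}) holds. If $N_\epsilon\ge N^*_\epsilon$, then $K(\lambda_\epsilon)\le P_0r_\epsilon$. Thus $N_\epsilon\le CN^*_\epsilon$ in all cases.

Suppose that $N_\epsilon/N^*_\epsilon\to0$ along a subsequence. Fix $S>1$ and a nonzero $w\in C_c^\infty(0,1)$. Put $n=[N^*_\epsilon/S]$ and
$$
f(t)=cn^{-m}\sum_{i=0}^{n-1}w^{(m)}(nt-i).
$$
For a small $c$ independent of $n$ we have $f\in\Theta$ and $\|f\|^2=c'n^{-2m}$. By (\ref{ap}),
$$
E_fV(\hat f_{\epsilon N_\epsilon})\le C(\|f\|^2+r_\epsilon)/\lambda_\epsilon\to0.
$$
Integration by parts gives $|\langle g,f\rangle|\le Cn^{-2m}V(g)^{1/p}$ for all $g\in\mathcal W$. Therefore
$$
R(\hat f_{\epsilon N_\epsilon},f)\ge\|f\|^2-2E_f\langle\hat f_{\epsilon N_\epsilon},f\rangle=c'S^{2m}r_\epsilon(1+o(1)).
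$$
This is impossible for large $S$.

So $N_\epsilon\asymp N^*_\epsilon$ along the sequence, and (\ref{KA}) holds on $\Theta$ with a fixed $A$. By Theorem \ref{t1} the ratio is at least $(1-c_A')^{-1}$, a contradiction. \qed

\subsection{\bf Proof of Theorem \ref{t5}}
We use the standard splitting of a Gaussian observation. Let $0<a<1$, and let $W'$ be an independent Wiener process. The observations
$$
Y_1=Y+a\epsilon W',\qquad Y_2=Y-a^{-1}\epsilon W'
$$
are independent. Their noise levels are $\epsilon_1=\epsilon\sqrt{1+a^2}$ and $\epsilon_2=\epsilon_1/a$. Below, constants may depend on $A$, but only $C_a$ depends on $a$.

Consider the grid of values $N_k=(1+a)^kN/A\le AN$, $k\ge0$, and assume that $N\ge A$. Let $\hat f_k$ and $\tilde f_k$ be the estimators $\hat f_{\epsilon_1N_k}$ and $\tilde f_{\epsilon_1N_k}$ computed from $Y_1$. Put
$$
\varrho=\min_kR(\hat f_k,f)^{1/2}.
$$

Write $\lambda=\lambda(\epsilon,N)$, and let $N_k\le N'\le(1+a)N_k$. Subgradients of $\Phi$ at $x$ are bounded by $C(1+|x|^{p-1})$. So the penalties defining $\hat f_{\epsilon N'}$ and $\hat f_k$ differ at any $g$ by at most $Ca(\lambda V(g)+\epsilon^2N)$. Strong convexity of the two criteria gives
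$$
\|\hat f_{\epsilon N'}-\hat f_k\|^2\le a\epsilon\Big|\int(\hat f_{\epsilon N'}-\hat f_k)\,dW'\Big|+Ca\big(\lambda V(\hat f_{\epsilon N'})+\lambda V(\hat f_k)+\epsilon^2N\big).
$$
All these penalties lie between $c\lambda V-C\epsilon^2N$ and $C(\lambda V+\epsilon^2N)$. So the proof of (\ref{path}) applies to all of them at once, with Lemma \ref{l1} used at the single scale $N$. Apply that lemma to $W'$ as well. The right side is then at most $a\Xi$, where $\Xi$ does not depend on $N'$ or $k$, and $E\Xi\le C\epsilon^2N$.

By (\ref{sm}), $\|\hat f_k-f\|$ is a $1$-Lipschitz function of $Y_1$ along $L_2$. By the Gaussian Poincar\'e inequality its variance is at most $\epsilon_1^2$. The size of the grid depends only on $a$ and $A$. Consequently,
\begin{equation}\label{o1}
\Big(E_f\inf_{N'}\|\hat f_{\epsilon N'}-f\|^2\Big)^{1/2}\ge\varrho-C\epsilon\sqrt{aN}-C_a\epsilon.
\end{equation}

Let $\hat k$ minimize $\frac12\|\tilde f_k\|^2-\int\tilde f_k\,dY_2$. Let $\xi$ be the norm of the projection of the standardized noise of $Y_2$ on the span of the $\tilde f_k$. By independence, $E\xi^2\le C_a$. For every $k$,
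$$
\|\tilde f_{\hat k}-f\|^2-\|\tilde f_k-f\|^2\le2\epsilon_2\xi\|\tilde f_{\hat k}-\tilde f_k\|,
$$
and therefore $\|\tilde f_{\hat k}-f\|\le\|\tilde f_k-f\|+2\epsilon_2\xi$. Let $\bar f$ be the average of $\tilde f_{\hat k}$ over $W'$. By Jensen's inequality, Theorem \ref{t1} and (\ref{ap}),
\begin{equation}\label{o2}
R(\bar f,f)^{1/2}\le\min_kR(\tilde f_k,f)^{1/2}+C_a\epsilon\le\varrho-c\epsilon\sqrt N+C_a\epsilon.
\end{equation}

Choose $a$ small and then $N_0$ large. For $N\ge N_0$, the left side of (\ref{o1}) exceeds that of (\ref{o2}) by at least $c\epsilon\sqrt N/2$. By (\ref{ap}), the left side of (\ref{o1}) is at most $C\epsilon\sqrt N$. This proves the theorem. \qed

\end{document}
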